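# Mercer theorem for the Gaussian kernel: the critical growth of the measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extensions of the Mercer theorem to noncompact domains usually assume that the integral operator is bounded and positive. For the Gaussian kernel $e^{-|x-y|^2}$ on $\mathbf R^n$ we determine how fast the measure can grow before positivity is lost. Let $a_*=3(3\pi/4)^{2/3}$, and let $\mu$ be a nondegenerate measure which gives the ball of radius $R$ about the origin mass $O(\exp\{a_*R^{2/3}(1-b/\log^2R)\})$. If $b>1/4$, the integral operator is self-adjoint and positive on its maximal domain, and every orthonormal basis of eigenfunctions gives a Mercer expansion with positive coefficients. For $b=1/4$ we construct such a measure, with a smooth positive density, for which every negative number is an eigenvalue. For this measure, an orthonormal basis of eigenfunctions expands the Gaussian kernel with one negative coefficient. The threshold is the same in all dimensions.

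*Keywords:* Mercer kernel; Gaussian kernel; Reproducing kernel Hilbert spaces; Carleman operator; Total positivity

## 1. Introduction

Let $K$ be a Mercer kernel on a metric space $X$, that is, a real, continuous, symmetric and positive semidefinite function on $X\times X$. Write $K_x=K(x,\cdot)$. The reproducing kernel Hilbert space $\mathcal H_K$ is the Hilbert space of functions which contains every $K_x$ and in which $h(x)=\langle h,K_x\rangle_K$ [1]. A Borel measure $\mu$ is nondegenerate if every nonempty open set has positive measure. The inner product and norm of the real space $L^2=L^2(X,\mu)$ carry no subscript.

If $K_x\in L^2$ for all $x$, then
$$L_Kf(x)=\int_XK(x,y)f(y)\,d\mu(y)$$
exists for all $f\in L^2$ and $x\in X$. We consider $L_K$ on its maximal domain
$$D(L_K)=\{f\in L^2:L_Kf\in L^2\}.$$
When $X$ is compact and $\mu$ is finite and nondegenerate, the Mercer theorem [10] expands $K$ in the orthonormal eigenfunctions of $L_K$ with positive eigenvalues:
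$$K(x,y)=\sum_{i\ge1}\lambda_i\phi_i(x)\phi_i(y).\tag{1.1}$$

Sun [14] proved (1.1) on noncompact domains and showed that $\{\sqrt{\lambda_i}\phi_i\}$ is an orthonormal basis of $\mathcal H_K$. Assumption 1 of that paper is $K_x\in L^2$. Assumption 2 requires $L_K$ to be bounded and positive, with continuous images. Assumption 3 supplies the eigenfunctions, and it is used in the sense that they are complete up to the null space of $L_K$. The example in [14] is the Gaussian kernel with $d\mu=r\,dx$ and $r\in L^2(\mathbf R^n)$.

Carmeli, De Vito and Toigo [5] gave a spectral form of the theorem whenever $\mathcal H_K\subset L^2$, which amounts to boundedness of $L_K$. Steinwart and Scovel [13] treated compact embeddings on general measure spaces. Novitskii and Romanov [11] allowed unbounded operators, but took the necessary spectral properties as hypotheses.

Without boundedness, positivity of $L_K$ is no longer a formal consequence of that of $K$. Carleman [4] already knew that a symmetric kernel can define a nonsymmetric operator on its maximal domain. For the related Toeplitz operators on the Segal–Bargmann space there are self-adjointness criteria which restrict the oscillation of the symbol or of its derivatives; see [3] and the work of Janas discussed there. We know of no earlier sharp criterion for the Gaussian operator $L_K$ in terms of the size of $\mu$ alone.

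The purpose of this paper is to find how far Assumption 2 can be relaxed in Sun's example. Thus we take
$$X=\mathbf R^n,\qquad K(x,y)=e^{-|x-y|^2};$$
other widths follow by dilation. Let $B_R=\{|x|\le R\}$. Testing $L_K$ on indicators of unit balls shows that boundedness forces $\mu(B_R)=O(R^n)$. We consider instead the condition
$$\mu(B_R)=O\big(e^{W_b(R)}\big)\quad(R\to\infty),\qquad W_b(R)=a_*R^{2/3}\Big(1-\frac b{\log^2R}\Big),\tag{1.2}$$
where $a_*=3(3\pi/4)^{2/3}=5.31\ldots$. This condition implies Assumption 1.

In Section 3 we prove that, for nondegenerate $\mu$, condition (1.2) with $b>1/4$ can replace Assumption 2. No regularity of $\mu$ is needed. In Section 4 we construct a smooth positive density satisfying (1.2) with $b=1/4$ for which positivity fails, and for which the conclusions of Theorems 1–3 of [14] fail for an orthonormal basis of eigenfunctions. Hence the exponent $2/3$, the constant $a_*$ and the coefficient $1/4$ are all sharp.

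## 2. The integral operator without boundedness

We begin with an alternative which is valid for any Mercer kernel. It is the classical Friedrichs construction (see [7, Chapter VI]) written in terms of $\mathcal H_K$. Put $V=\mathcal H_K\cap L^2$.

**Lemma 1.** *If $K_x\in L^2$ for all $x$, then exactly one of the following holds.*

(a) *$L_K$ is self-adjoint and positive. For every $f\in D(L_K)$ we have $L_Kf\in V$ and*
$$\langle L_Kf,h\rangle_K=\langle f,h\rangle,\qquad h\in V.\tag{2.1}$$

(b) *Every negative number is an eigenvalue of $L_K$.*

**Proof.** Let $D_0$ be the set of $f\in L^2$ for which $L_Kf\in V$ and (2.1) holds. On $D_0$ the operator $L_K$ is symmetric and positive.

Fix $\kappa>0$ and $g\in L^2$. The space $V$ is complete for the inner product $\kappa\langle\cdot,\cdot\rangle_K+\langle\cdot,\cdot\rangle$. So there is $v\in V$ with
$$\kappa\langle v,h\rangle_K+\langle v,h\rangle=\langle g,h\rangle,\qquad h\in V.$$
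Set $f=(g-v)/\kappa$. The choice $h=K_x$ gives $v=L_Kf$. Hence $f\in D_0$ and $(L_K+\kappa)f=g$. It follows that
$$D(L_K)=D_0+\ker(L_K+\kappa).$$

If (b) fails, then $D(L_K)=D_0$. In that case $(L_K+1)^{-1}$ is everywhere defined, bounded, symmetric and injective, so $L_K$ is self-adjoint and (a) holds. Clearly (a) excludes (b). □

From now on $K$ is the Gaussian kernel. For $z=x+iy\in\mathbf C^n$ write $z\cdot z=\sum z_j^2$, and for an entire function $h$ put
$$\Phi_h(z)=|h(z)|^2e^{-4|y|^2}.$$
We use the Fock space description of $\mathcal H_K$ [2,12]. The space consists of the entire functions which are real on $\mathbf R^n$ and for which
$$\|h\|_K^2=(2/\pi)^n\int_{\mathbf C^n}\Phi_h\,dx\,dy\tag{2.2}$$
is finite. Moreover, every entire $F$ with integrable $\Phi_F$ satisfies
$$F(x')=(2/\pi)^n\int_{\mathbf C^n}F(z)\,\overline{e^{-(z-x')\cdot(z-x')}}\,e^{-4|y|^2}dx\,dy,\qquad x'\in\mathbf R^n.\tag{2.3}$$

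Given $b$, fix $R_0$ so large that $W_b(R)\ge0$ and $0\le W_b'(R)\le a_*R^{-1/3}$ for $R\ge R_0$. We denote by $W$ any function of the form $W(R)=W_b(\max\{R,R_0\})+C_0$ with $C_0\ge0$. It is nondecreasing, and
$$|W(R)-W(R')|\le8|R-R'|^{2/3}.\tag{2.4}$$

**Lemma 2.** *Let $\mu$ be a Borel measure, possibly degenerate, which satisfies (1.2) for some $b$. Let $0\ne f\in L^2$ and $h=L_Kf$. Then $h$ extends to a nonzero entire function and, for a suitable $C_0$,*
$$|h(z)|^2\le e^{W(|x|)+2|y|^2}.\tag{2.5}$$
*For $0<\alpha<1$,*
$$\int_{\mathbf R^n}e^{-\alpha|x|^2}hf\,d\mu=(2/\pi)^nI(\alpha),\qquad I(\alpha):=\int_{\mathbf C^n}\operatorname{Re}\big(e^{-\alpha z\cdot z}\big)\Phi_h(z)\,dx\,dy.\tag{2.6}$$
*If $h\in V$, then $\|h\|_K^2=\langle h,f\rangle$.*

**Proof.** By (2.4),
$$\int e^{-2|x-x'|^2}d\mu(x')\le\sum_{j\ge0}e^{-2j^2}\mu(B_{|x|+j+1})\le Ce^{W(|x|)}.$$
After increasing $C_0$, the Schwarz inequality gives
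$$\int\big|e^{-(z-x')\cdot(z-x')}f(x')\big|\,d\mu(x')\le e^{|y|^2+W(|x|)/2}.$$
Thus $h$ is entire and satisfies (2.5). On $i\mathbf R^n$ the function $e^{z\cdot z}h(z)$ is a Fourier transform of the nonzero finite measure $e^{-|x'|^2}f\,d\mu$. So $h\not\equiv0$.

Apply (2.3) to $F=e^{-\alpha z\cdot z}h$ and integrate against $f\,d\mu$. Fubini's theorem applies because $\exp\{W(|x|)-\alpha|x|^2-(2-\alpha)|y|^2\}$ is integrable. Taking real parts gives (2.6).

If $h\in V$, let $\alpha\to0$ in (2.6). The integrand of $I(\alpha)$ is dominated by $\Phi_h$ where $|y|\le|x|$, and by $e^{W(|y|)-|y|^2}$ where $|y|>|x|$. The last assertion follows from (2.2). □

## 3. Mercer theorem below the critical growth

If $f$ is an eigenfunction with a negative eigenvalue, then (2.6) gives $I(\alpha)<0$ for all $\alpha\in(0,1)$. We show that this is impossible when $b>1/4$.

Let $h\not\equiv0$ be an entire function satisfying (2.5), and write $\Phi=\Phi_h$. The constants $c,C>0$ below may depend on $h$, $W$ and $n$. For small $\delta>0$ define
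$$S(x)=(|x|^2+\delta^{-4})^{1/2},\qquad P(\delta)=\max_{z\in\mathbf C^n}\{\log\Phi(z)-\delta S(x)\}.$$
The maximum exists by (2.5). Let $z_0=x_0+iy_0$ be a maximizer, and put $S_0=S(x_0)$ and $E=\log\Phi(z_0)=P(\delta)+\delta S_0$. For all $z$ we have
$$\log\Phi(z)\le E+\delta(S(x)-S_0),\qquad\log\Phi(z)\le W(S(x))-2|y|^2.\tag{3.1}$$
Comparison with a fixed point at which $h\ne0$ gives
$$-2/\delta\le P(\delta)\le W(S_0)-\delta S_0\le\sup_{R\ge0}\{W(R)-\delta R\}\le C\delta^{-2}.\tag{3.2}$$
In particular $\delta^{-2}\le S_0\le C\delta^{-3}$.

**Lemma 3.** *If $I(\alpha)\le0$ for all $\alpha\in(0,1)$, then for all small $\delta$,*
$$P(\delta)+\delta S_0\le W(S_0)-\pi^2\delta^{-2}+8\pi\delta^{-9/5}.\tag{3.3}$$

**Proof.** Set
$$\alpha=\frac\delta{2S_0},\qquad\rho=\delta^{-1/5}\alpha^{-1/2},\qquad\Delta=\delta^{-4/5},\qquad Y=\frac\pi{2\delta}-2\Delta.$$
Then $c\delta^4\le\alpha\le\delta^3/2$ and $1\le\rho\le\delta^{-9/4}$ for small $\delta$. Suppose that (3.3) fails. Then
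$$W(S_0)\le E+4Y^2.\tag{3.4}$$
We shall deduce that $I(\alpha)>0$. Write
$$\Psi(z)=|e^{-\alpha z\cdot z}|\Phi(z),\qquad M=e^{E-\alpha|x_0|^2},\qquad Z=\{x:|S(x)-S_0|\le\rho\}.$$

*The region $x\notin Z$.* By (3.2), the second bound in (3.1) is at most $E+\delta(S-S_0)+C\delta^{-2}-2|y|^2$. Averaging the two bounds with weights $1-\alpha$ and $\alpha$ gives
$$\log\Phi\le E+\delta(S-S_0)+1-2\alpha|y|^2.$$
Since $\delta(S-S_0)-\alpha(|x|^2-|x_0|^2)=-\alpha(S-S_0)^2$, we obtain
$$\Psi\le M\exp\{1-\alpha(S-S_0)^2-\alpha|y|^2\}.$$
As $\alpha\rho^2=\delta^{-2/5}$, it follows that
$$\int_{x\notin Z}\Psi\,dx\,dy\le CM\delta^{-5n}\exp(-\delta^{-2/5}/2).\tag{3.5}$$

*The region $x\in Z$, $|y|>Y+\Delta$.* Let $x\in Z$ and let $\omega\in\mathbf R^n$ be a unit vector. The function $F(\zeta)=h(x+\zeta\omega)^2e^{-\delta^2\zeta^2}$ is bounded and holomorphic in the strip $Y\le\operatorname{Im}\zeta\le2Y$. For real $t$,
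$$|S(x+t\omega)-S_0|\le\delta^{-9/4}+|t|,\qquad\delta|t|+8|t|^{2/3}-\delta^2t^2\le C/\delta.$$
Use the first bound in (3.1) on the lower edge of the strip. On the upper edge use the second bound, together with (2.4) and (3.4). This gives
$$\log|F(\zeta)|\le\begin{cases}E+4Y^2+C\delta^{-3/2},&\operatorname{Im}\zeta=Y,\\E+12Y^2+C\delta^{-3/2},&\operatorname{Im}\zeta=2Y.\end{cases}$$
By the three lines theorem, for $Y\le s\le2Y$,
$$\log\Phi(x+is\omega)\le E+4Y^2+8Y(s-Y)-4s^2+C\delta^{-3/2}=E-4(s-Y)^2+C\delta^{-3/2}.$$
For $s\ge2Y$, the second bound in (3.1) and (3.4) give $\log\Phi(x+is\omega)\le E-s^2+C\delta^{-3/2}$. Hence
$$\log\Phi(z)\le E-(|y|-Y)^2+C\delta^{-3/2},\qquad x\in Z,\ |y|\ge Y.\tag{3.6}$$
For $x\in Z$ we have $\alpha(|x_0|^2-|x|^2)\le\delta\rho\le\delta^{-5/4}$. Also $\alpha|y|^2\le1+(|y|-Y)^2/4$ and $\delta^{-3/2}=o(\Delta^2)$. Therefore $\Psi\le Me^{-(|y|-Y)^2/2}$ in the present region, and
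$$\int_{x\in Z,\ |y|>Y+\Delta}\Psi\,dx\,dy\le CM\delta^{-4n}e^{-\Delta^2/4}.\tag{3.7}$$

*The region $x\in Z$, $|y|\le Y+\Delta$.* Here
$$|\operatorname{Im}(\alpha z\cdot z)|\le2\alpha(S_0+\rho)(Y+\Delta)\le\pi/2-\delta^{1/5}+\pi\delta^{3/10}.$$
So the integrand of $I(\alpha)$ is at least $\delta^{1/5}\Psi/2$ for small $\delta$. Applying (3.6) at $z_0$ shows that $|y_0|\le Y+C\delta^{-3/4}$. Thus the region contains the unit ball about $z_0$, and on this ball $\Psi\ge e^{-\alpha|x_0|^2}\Phi/2$. Now
$$\Phi(z)=\big|h(z)e^{4iy_0\cdot z}\big|^2e^{4|y_0|^2-4|y-y_0|^2}.$$
By the mean value inequality, the integral of $\Phi$ over the ball is at least $c\Phi(z_0)$.

The last region therefore contributes at least $c\delta^{1/5}M$ to $I(\alpha)$. Together with (3.5) and (3.7), this gives $I(\alpha)>0$ for small $\delta$, a contradiction. □

Inequality (3.3) is a differential inequality for $P$. We reduce it to the Riccati inequality that underlies Kneser's oscillation criterion [8].

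**Lemma 4.** *If $b>1/4$ and $h\not\equiv0$ is an entire function satisfying (2.5), then $I(\alpha)>0$ for some $\alpha\in(0,1)$.*

**Proof.** Suppose not. Then (3.2) and (3.3) give $W(S_0)\ge\delta^{-2}$ for small $\delta$, so $c\delta^{-3}\le S_0\le C\delta^{-3}$.

The points $x_0$ remain bounded when $\delta$ ranges over a compact interval of small positive numbers. Hence $P$ is locally Lipschitz. At a point of differentiability, the definition of $P$ as a maximum yields
$$P'(\delta)=-S_0+2\delta^{-4}/S_0=-S_0+O(1/\delta).$$
Introduce
$$t=\log(1/\delta),\qquad P(\delta)=\pi^2\delta^{-2}p(t),\qquad S_0=\tfrac43\pi^2\delta^{-3}\sigma(t).$$
Then $p$ is bounded and locally Lipschitz, and $\sigma$ stays in a compact subset of $(0,\infty)$. We have $a_*S_0^{2/3}=3\pi^2\delta^{-2}\sigma^{2/3}$ and $\log S_0=3t+O(1)$. So, for almost all large $t$,
$$p'+2p=\tfrac43\sigma+O(e^{-2t}),\qquad p+\tfrac43\sigma\le3\sigma^{2/3}-1-\frac{b\sigma^{2/3}}{3t^2}+Ct^{-3}.\tag{3.8}$$
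Eliminating $p$ gives
$$p'\ge2(\sigma^{1/3}-1)^2(2\sigma^{1/3}+1)+\frac{2b\sigma^{2/3}}{3t^2}-Ct^{-3}.\tag{3.9}$$

Thus $p$ eventually increases to a finite limit. Along some sequence of points $t\to\infty$ at which (3.8) holds we have $p'\to0$. Along this sequence $\sigma\to1$ by (3.9), so the limit of $p$ is $2/3$. Consequently $v=1-3p/2$ eventually decreases to $0$, and (3.8) gives
$$(\sigma-1)^2=\big(v+v'/2+O(e^{-2t})\big)^2\ge v^2+vv'-Ce^{-2t}.\tag{3.10}$$

Choose $0<\gamma<\gamma_1<1$ with $\gamma^2b>1/4$. We claim that
$$-v'\ge\gamma(v^2+bt^{-2})\quad\text{for almost all large }t.\tag{3.11}$$
The first term on the right of (3.9) is asymptotic to $\frac23(\sigma-1)^2$ as $\sigma\to1$. So there is $\varepsilon>0$ such that, for large $t$,
$$-v'\ge\gamma_1\big((\sigma-1)^2+bt^{-2}\big)\quad\text{when }|\sigma-1|\le\varepsilon.$$
In this case (3.10) gives $-v'(1+\gamma_1v)\ge\gamma_1(v^2+bt^{-2})-Ce^{-2t}$, and (3.11) follows since $v\to0$. When $|\sigma-1|>\varepsilon$, (3.9) bounds $-v'$ below by a positive constant, and (3.11) follows again.

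The nonnegative function $\chi=\gamma tv$ therefore satisfies
$$t\chi'\le\chi-\chi^2-\gamma^2b\le\tfrac14-\gamma^2b<0.$$
Integration gives $\chi\to-\infty$, a contradiction. □

We can now remove Assumption 2. An eigenfunction $\phi$ with eigenvalue $\lambda\ne0$ is identified with the continuous function $\lambda^{-1}L_K\phi$.

**Theorem 1.** *Let $\mu$ be a nondegenerate Borel measure on $\mathbf R^n$ satisfying (1.2) with some $b>1/4$.*

(i) *$L_K$ is self-adjoint, positive and injective. For $f\in D(L_K)$ we have $L_Kf\in\mathcal H_K$ and $\|L_Kf\|_K^2=\langle L_Kf,f\rangle$.*

(ii) *The map $L_K^{1/2}f\mapsto L_Kf$, $f\in D(L_K)$, extends to an isometric isomorphism $U:L^2\to\mathcal H_K$.*

(iii) *Let $\{\phi_i\}$ be any orthonormal family of eigenfunctions, with eigenvalues $\lambda_i$. Then $\lambda_i>0$, and $\{\sqrt{\lambda_i}\phi_i\}$ is orthonormal in $\mathcal H_K$. If $\{\phi_i\}$ is complete in $L^2$, then $\{\sqrt{\lambda_i}\phi_i\}$ is a basis of $\mathcal H_K$, and (1.1) holds absolutely and uniformly on compact sets.*

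**Proof.** By (2.6) and Lemma 4 there is no negative eigenvalue, so alternative (a) of Lemma 1 holds. Injectivity follows from Lemma 2, since $L_Kf$ is continuous and $\mu$ is nondegenerate. This proves (i).

By (i), the map in (ii) is a densely defined isometry. A continuous function $f$ with compact support belongs to $D(L_K)$, since $|L_Kf(x)|\le Ce^{-|x|^2/2}$. For such $f$, $L_Kf=\int f(x)K_x\,d\mu(x)$ is a Bochner integral in $\mathcal H_K$. Thus $\langle L_Kf,h\rangle_K=\int fh\,d\mu$ for all $h\in\mathcal H_K$, as in [14, Lemma 1]. Only $h=0$ is orthogonal to all these functions, so $U$ is onto.

For (iii), note that $U\phi_i=\sqrt{\lambda_i}\phi_i$. If the family is complete, Parseval's identity for $\langle K_x,K_y\rangle_K$ is (1.1). Dini's theorem on the diagonal and the Schwarz inequality give the stated convergence. □

The existence of eigenfunctions remains a hypothesis in (iii), as it must: for Lebesgue measure there are none.

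## 4. Example at the critical growth

We identify $s\in\mathbf R$ with $(s,0,\dots,0)\in\mathbf R^n$. The main step is to find a nonzero series $\sum\nu_kK_{x_k}$, with slowly growing coefficients, which vanishes at all of its centers $x_k$. Total positivity will reduce this to determining the signs of one explicit test function.

Let $d=(3\pi/4)^{1/3}$, so that $a_*=3d^2$ and $\pi/d=4d^2/3$. Put
$$q(z)=dz^{1/3}\big(1+\eta(\log z)\big),\qquad\eta(t)=\frac1{2t}+\frac1{2t\log t}.$$
Choose $x_1$ so large that $q$ is holomorphic and zero-free for $\operatorname{Re}z>x_1-1$, and is positive and increasing on $[x_1,\infty)$. Define
$$\theta(z)=\pi+2\int_{x_1}^zq(\zeta)\,d\zeta,\qquad u(z)=\int_{x_1}^z\frac{\pi+2\zeta^{-1/4}}{q(\zeta)}\,d\zeta,\qquad A(z)=e^{(q(z)^2-u(z))/2}.$$
The nodes $x_1<x_2<\cdots$ are given by $\theta(x_k)=k\pi$. Then $x_k\asymp k^{3/4}$, the gaps tend to zero, and $[R,R+1]$ contains $O(R^{1/3})$ nodes. Set
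$$\beta_k=x_k^{1/4}e^{(q(x_k)^2+u(x_k))/2},\qquad w_k=k^2\beta_k^2.$$

We first check the growth of the $w_k$. With $t=\log x$ and $\eta=\eta(t)$,
$$\frac{d}{dx}\Big[2d^2x^{2/3}\big(1-\eta+\eta^2+\tfrac32\eta'\big)\Big]=\frac\pi{q(x)}+O(x^{-1/3}t^{-3}).$$
Hence $u(x)$ equals the expression in brackets up to $O(x^{2/3}t^{-3})$. It follows that
$$q(x)^2+u(x)=a_*x^{2/3}\big(1+\eta^2+\eta'+O(t^{-3})\big)=W_{1/4}(x)-\frac{(a_*+o(1))x^{2/3}}{4t^2\log^2t}.$$
After exponentiation, the last term absorbs any power of $x$. Since $a_*<6$, we obtain
$$\sum_{x_k\le R+1}w_k=O\big(e^{W_{1/4}(R)}\big),\qquad\beta_k^2\le w_k\le Ce^{6x_k^{2/3}}.\tag{4.1}$$

The same computation gives $\log A(x)\sim-d^2x^{2/3}/2$. So the positive numbers $a_k=A(x_k)/\theta'(x_k)$ are summable, and the test function
$$g=\sum_{k\ge1}(-1)^ka_kK_{x_k}$$
belongs to $\mathcal H_K$.

**Lemma 5.** *There is $k_0\ge1$ such that $(-1)^{k+1}g(x_k)\ge1/\beta_k$ for all $k>k_0$.*

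**Proof.** Let $x=x_k$ be large, and write $q,q',u'$ for the values at $x$. Cauchy's estimates and Taylor's formula give, for complex $|\tau|\le4q$,
$$\begin{aligned}\theta(x+\tau)&=k\pi+2q\tau+q'\tau^2+O(x^{-2/3}),\\\log A(x+\tau)&=\log A(x)+(qq'-u'/2)\tau+O(x^{-2/3}).\end{aligned}\tag{4.2}$$
Here $q'=O(x^{-2/3})$ and $u'=O(x^{-1/3})$. In the same disc, $\theta'=2q(1+o(1))$ and $|A|\le CA(x)$.

Choose real $\xi_\pm$ with $2q\le\pm(\xi_\pm-x)\le3q$ and $\cos\theta(\xi_\pm)=0$. We integrate
$$J(\zeta)=\frac{e^{-(\zeta-x)^2}A(\zeta)}{\sin\theta(\zeta)}$$
around the rectangle $\xi_-\le\operatorname{Re}\zeta\le\xi_+$, $|\operatorname{Im}\zeta|\le q$. In this rectangle,
$$\theta(\xi+is)=\theta(\xi)+2iqs(1+o(1)).$$
So the poles of $J$ inside are the nodes $x_j$, with residues $(-1)^ja_jK(x,x_j)$.

The same relation, with $|\sin\theta|^2=\sin^2\operatorname{Re}\theta+\sinh^2\operatorname{Im}\theta$, shows that $|\sin\theta|\ge1/2$ on the vertical sides. These sides contribute $O(qA(x)e^{-3q^2})$. The nodes outside the rectangle contribute $O(A(x)e^{-3q^2})$ to $g(x)$. Indeed, they are at distance at least $2q$ from $x$, the function $\log A$ is Lipschitz on $[x_1,\infty)$, and the sums of $1/\theta'(x_j)$ over unit intervals are bounded.

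On the upper side put $\tau=\zeta-x=s+iq$, where $|s|\le3q$. There $1/\sin\theta=-2ie^{i\theta}(1+O(e^{-q^2}))$, and
$$-\tau^2+2iq\tau+iq'\tau^2+(qq'-u'/2)\tau=-s^2-q^2-\tfrac i2qu'+O(x^{-1/3}|s|).$$
The error term is bounded, and $qu'/2=\pi/2+x^{-1/4}$. By (4.2),
$$J(\zeta)=-2i(-1)^kA(x)e^{-q^2}e^{-i(\pi/2+x^{-1/4})}e^{-s^2}\big(1+O(x^{-1/3}(1+|s|))\big).$$
The upper side is traversed from right to left, and the two horizontal sides give conjugate contributions to $(2\pi i)^{-1}\oint J$. Therefore
$$g(x_k)=\frac2{\sqrt\pi}(-1)^kA(x)e^{-q^2}\big(-\sin(x^{-1/4})+O(x^{-1/3})\big)=\frac{(-1)^{k+1}}{\beta_k}\Big(\frac2{\sqrt\pi}+o(1)\Big).$$
Since $2/\sqrt\pi>1$, the lemma follows. □

**Lemma 6.** *There is a nonzero real sequence $\{\nu_k\}$ such that*
$$|\nu_k|\le C\beta_k,\qquad\sum_{k\ge1}\nu_kK(x_j,x_k)=0\quad\text{for all }j\ge1.\tag{4.3}$$
*There are also functions $p_m\in\mathcal H_K$ with $p_m(x_j)=\delta_{mj}$ and $\|p_m\|_K\le C\beta_m$.*

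**Proof.** The canonical product $\Pi(\zeta)=\prod_k(1-\zeta/x_k)e^{\zeta/x_k}$ has order equal to the exponent of convergence of its zeros [9], namely $4/3<2$. By (2.2), the function $e^{-z\cdot z}\Pi(z_1)/(z_1-x_m)$ belongs to $\mathcal H_K$. A suitable multiple of it takes the values $\delta_{mj}$ at the nodes.

For $N\ge m$, let $p_m^N$ be the orthogonal projection of this multiple onto $\operatorname{span}\{K_{x_1},\dots,K_{x_N}\}$. Then $p_m^N$ converges in $\mathcal H_K$ to a function $p_m$ with $p_m(x_j)=\delta_{mj}$. We have
$$p_m^N=\sum_{k\le N}\gamma_{mk}^NK_{x_k},\qquad\gamma_{mk}^N=\langle p_m^N,p_k^N\rangle_K\longrightarrow\gamma_{mk}:=\langle p_m,p_k\rangle_K,$$
where $(\gamma^N_{mk})$ is the inverse of $(K(x_j,x_k))_{j,k\le N}$. All minors of the latter matrix are positive, by the strict total positivity of the Gaussian kernel on the line [6]. Cramer's rule gives $(-1)^{m+k}\gamma_{mk}^N>0$. Hence
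$$\sum_{k\le N}|\gamma_{mk}^N|(-1)^kg(x_k)=(-1)^m\langle p_m^N,g\rangle_K\longrightarrow(-1)^m\langle p_m,g\rangle_K=a_m>0.$$

For fixed $m$ and large $N$ the left side is thus positive, and Lemma 5 yields
$$\sum_{k\le N}\frac{|\gamma_{mk}^N|}{\beta_k}\le C\sum_{k\le k_0}|\gamma_{mk}^N|,$$
with $C$ independent of $m$ and $N$. Put $s_m=\sum_{k\le k_0}|\gamma_{mk}|$ and let $N\to\infty$. By (4.1) and dominated convergence,
$$|\gamma_{mk}|\le Cs_m\beta_k,\qquad\sum_{k\ge1}\gamma_{mk}K(x_j,x_k)=\delta_{mj}.\tag{4.4}$$
In particular $s_m>0$.

Choose a sequence of indices $m\to\infty$ along which $\gamma_{mk}/s_m$ converges for every $k$, and call the limit $\nu_k$. Then $\sum_{k\le k_0}|\nu_k|=1$. Dominated convergence in (4.4) gives (4.3).

Finally, the symmetry $\gamma_{mk}=\gamma_{km}$ and (4.4) give $s_m\le C\beta_m\sum_{k\le k_0}s_k$. Therefore $\|p_m\|_K^2=\gamma_{mm}\le Cs_m\beta_m\le C'\beta_m^2$. □

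We now spread the masses $w_k$ over small balls. Let $\psi$ be a smooth probability density supported in the unit ball of $\mathbf R^n$. For $0<\varepsilon\le1$ put
$$\varepsilon_k=\varepsilon e^{-7x_k^{2/3}},\qquad\psi_k(x)=\varepsilon_k^{-n}\psi\Big(\frac{x-x_k}{\varepsilon_k}\Big),\qquad r(x)=e^{-|x|^2}+\sum_{k\ge1}w_k\psi_k(x).\tag{4.5}$$

**Theorem 2.** *Let $n\ge1$, let $\varepsilon$ be sufficiently small, and let $d\mu=r\,dx$ with $r$ given by (4.5). Then $r$ is smooth and positive, $r(x)\le C\exp\{7(n+1)|x|^{2/3}\}$, and $\mu$ satisfies (1.2) with $b=1/4$. Moreover:*

(i) *Every negative number is an eigenvalue of $L_K$, and the corresponding eigenfunctions do not belong to $\mathcal H_K$.*

(ii) *There is an orthonormal basis $\{\phi_i\}_{i\ge0}$ of $L^2$ such that $L_K\phi_0=-\phi_0$, $L_K\phi_i=\lambda_i\phi_i$ with $\lambda_i>0$ for $i\ge1$, and*
$$e^{-|x-y|^2}=-\phi_0(x)\phi_0(y)+\sum_{i\ge1}\lambda_i\phi_i(x)\phi_i(y),\tag{4.6}$$
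*absolutely and uniformly on compact sets. Infinitely many of the $\phi_i$ lie outside $\mathcal H_K$.*

**Proof.** The sum in (4.5) is locally finite, and the growth assertions follow from (4.1).

(i) Let $\{\nu_k\}$ be as in Lemma 6, so that $\sum\nu_k^2/w_k<\infty$. Put
$$h=\sum_k\nu_kK_{x_k},\qquad f=\frac1r\sum_k\nu_k\psi_k.$$
The function $h$ does not depend on $\varepsilon$ and vanishes at every node. Lemma 2, applied to the measure with mass $w_k$ at $x_k$, shows that $h\not\equiv0$. By the Schwarz inequality, $\|f\|^2\le\sum\nu_k^2/w_k$.

For each real $s$, the count of the nodes gives
$$\sum_ke^{sx_k^{2/3}-|x-x_k|^2/2}\le C_s(1+|x|)e^{s|x|^{2/3}}.$$
We have $L_Kf(x)=\sum_k\nu_k\int K(x,y)\psi_k(y)\,dy$ and $|\nu_k|\le Ce^{3x_k^{2/3}}$. Hence, with constants independent of $\varepsilon$,
$$|h(x)|+|\nabla h(x)|\le C(1+|x|)e^{3|x|^{2/3}},\qquad|L_Kf(x)-h(x)|\le C\varepsilon(1+|x|)e^{-4|x|^{2/3}}.$$
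Since $h(x_k)=0$, it follows that $|L_Kf|\le C\varepsilon x_ke^{-4x_k^{2/3}}$ on the support of $\psi_k$. By (4.1), $L_Kf\in L^2$ and
$$|\langle L_Kf,f\rangle|\le C\varepsilon\sum_kx_ke^{-x_k^{2/3}}\le C'\varepsilon.$$

If alternative (a) of Lemma 1 held, we would have
$$|L_Kf(x)|^2\le\|L_Kf\|_K^2=\langle L_Kf,f\rangle\le C'\varepsilon,$$
and so $\sup|h|\le C\sqrt\varepsilon$. This is false for small $\varepsilon$, so alternative (b) holds. If an eigenfunction $\phi$ with a negative eigenvalue belonged to $\mathcal H_K$, Lemma 2 would give $\|L_K\phi\|_K^2=\langle L_K\phi,\phi\rangle<0$. This proves (i).

(ii) Take $\phi_0$ with $L_K\phi_0=-\phi_0$ and $\|\phi_0\|=1$. Since $\phi_0\notin\mathcal H_K$, we can form
$$\mathcal H_+=\mathcal H_K\oplus\mathbf R\phi_0,\qquad\|v+c\phi_0\|_+^2=\|v\|_K^2+c^2.$$
Its reproducing kernel is $K^+(x,y)=K(x,y)+\phi_0(x)\phi_0(y)$. Let
$$V_+=\{v\in\mathcal H_+\cap L^2:\langle v,\phi_0\rangle=0\}.$$
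Because $\langle K^+_x,\phi_0\rangle=L_K\phi_0(x)+\phi_0(x)=0$, the space $V_+$ contains every $K_x^+$ and is dense in $\mathcal H_+$.

The $L^2$ inner product on $V_+$ is a closed positive form in $\mathcal H_+$. By the representation theorems [7, Chapter VI], there is a positive self-adjoint operator $T$ in $\mathcal H_+$ with $D(T^{1/2})=V_+$ and
$$\langle T^{1/2}v,T^{1/2}v'\rangle_+=\langle v,v'\rangle,\qquad v,v'\in V_+.\tag{4.7}$$
It is injective, since $\mu$ is nondegenerate.

We show that $T$ has no essential spectrum in $(0,\infty)$. For $v\in\mathcal H_K$ put
$$Q(v)=\int v(x)^2e^{-|x|^2}dx+\sum_kw_k\int\big(v(x)-v(x_k)\big)^2\psi_k(x)\,dx.$$
We have $|v(x)|\le\|v\|_K$ and $|v(x)-v(x_k)|^2\le2|x-x_k|^2\|v\|_K^2$. Also $\sum w_k\varepsilon_k^2<\infty$. So $Q$ is finite, and by dominated convergence it tends to zero along every weakly null sequence in $\mathcal H_K$.

Suppose that $\lambda>0$ lies in the essential spectrum. Choose unit vectors $h_j\in D(T)$, weakly null in $\mathcal H_+$, with $\|(T-\lambda)h_j\|_+\to0$. By (4.7) they are bounded in $L^2$. Write $h_j=g_j+c_j\phi_0$ with $g_j\in\mathcal H_K$. Then $c_j\to0$, the sequence $g_j$ is weakly null in $\mathcal H_K$, and
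$$\sum_kw_kg_j(x_k)^2\le2\|g_j\|^2+2Q(g_j)\le C.$$
By Lemma 6, $\sum_k\|p_k\|_K^2/w_k<\infty$. Since $g_j(x_k)\to0$ for each $k$, the Schwarz inequality applied to the tails shows that $\sum_k|g_j(x_k)|\,\|p_k\|_K\to0$.

The functions
$$\tilde g_j=g_j-\sum_kg_j(x_k)p_k$$
are therefore weakly null in $\mathcal H_K$. They vanish at every node, so $\|\tilde g_j\|^2=Q(\tilde g_j)\to0$. Put $v_j=\tilde g_j-\langle\tilde g_j,\phi_0\rangle\phi_0\in V_+$. Then $\|v_j\|\to0$ and $\|v_j-h_j\|_+\to0$. Consequently
$$\lambda=\lim_j\langle Th_j,v_j\rangle_+=\lim_j\langle h_j,v_j\rangle=0,$$
a contradiction.

The spectrum of $T$ is thus countable. Hence $\mathcal H_+$ has an orthonormal basis $\{e_i\}_{i\ge1}$ with $Te_i=\lambda_ie_i$ and $\lambda_i>0$. Put $\phi_i=e_i/\sqrt{\lambda_i}$. By (4.7), the family $\{\phi_i\}_{i\ge0}$ is orthonormal in $L^2$, and
$$L_Ke_i(x)=\langle e_i,K_x\rangle=\langle e_i,K_x^+\rangle=\langle Te_i,K_x^+\rangle_+=\lambda_ie_i(x).$$
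Parseval's identity gives $K^+(x,y)=\sum_ie_i(x)e_i(y)$, which is (4.6). The stated convergence follows as in Theorem 1.

For $v\in V_+$, (4.7) gives
$$\|v\|^2=\sum_{i\ge1}\lambda_i\langle v,e_i\rangle_+^2=\sum_{i\ge1}\langle v,\phi_i\rangle^2.$$
So every $K_x=K_x^+-\phi_0(x)\phi_0$ lies in the closed span of $\{\phi_i\}_{i\ge0}$ in $L^2$. By Lemma 2, only zero is orthogonal to all $K_x$. The family is therefore complete.

Finally, $e_i\in\mathcal H_K$ if and only if $\langle e_i,\phi_0\rangle_+=0$. If this held for all but finitely many $i$, then $\phi_0$ would be a finite combination of the $\phi_i$ with $i\ge1$, contrary to their orthogonality in $L^2$. □

By (4.6), the series over the positive eigenvalues converges locally uniformly to a kernel other than $K$, and its eigenfunctions do not all belong to $\mathcal H_K$. Thus the conclusions of Theorems 1–3 of [14] fail for this basis. The example also shows that the Hilbert–Schmidt condition in [14, Proposition 2] cannot be weakened to Assumption 1. The failure concerns the operator defined by the integral on its maximal domain. Its restriction to the domain $D_0$ of Lemma 1 is always positive.

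Combining Theorems 1 and 2 gives the threshold.

**Corollary 1.** *Let $n\ge1$ and $b\in\mathbf R$. The Gaussian operator $L_K$ is positive on its maximal domain for every nondegenerate measure satisfying (1.2) if and only if $b>1/4$. The same holds with "self-adjoint" in place of "positive", and also when only smooth positive densities are allowed.*

For positive densities with a pointwise bound $r(x)\le Ce^{a|x|^{2/3}}$, Theorem 1 applies whenever $a<a_*$, and Theorem 2 gives a counterexample with $a=7(n+1)$. So the exponent $2/3$ is sharp for pointwise bounds as well. We have not determined the best constant $a$ in that formulation.
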